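# The clique cover number is necessary for distributed Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Thompson sampling, $M$ agents maximize a common black-box function and share evaluations with their neighbors in a graph $G$. Zerefa, Ren, Ma and Li bound its regret in terms of the clique cover number $\theta(G)$. In related bandit problems this parameter can be replaced by the independence number. We show that here it cannot. We construct nearly complete graphs of bounded independence number on which, after a short initialization phase, every agent has Bayesian regret at least $M^{-\varepsilon}/\sqrt{t\log t}$ in each of $t$ rounds. We also find the sharp constant for a fixed linear objective of dimension $d$ and gap $\Delta$. On every graph, the total regret satisfies $\liminf R(t)/\log t\le 2d\,\theta(G)/\Delta$. Identical agents with no initial data attain this value, up to a factor $1-\varepsilon$, on graphs with bounded independence number and $\theta(G)\ge M^{1-\varepsilon}$.

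## I. Introduction

Bayesian optimization searches for the maximum of an unknown function by fitting a Gaussian process (GP) to noisy evaluations [1]. Thompson sampling draws a function from the fitted model and queries its maximizer. With one agent, its Bayesian average regret after $t$ rounds is $\tilde O(1/\sqrt t)$ [2]. With $M$ agents that pool their data, it is $\tilde O(1/\sqrt{Mt})$ [3].

Zerefa, Ren, Ma and Li [4] study the intermediate case, in which evaluations travel only along the edges of a graph $G$. They give the bounds $\tilde O(\sqrt{\theta(G)/(Mt)})$ for average regret and $\tilde O(1/\sqrt{\omega(G)t})$ for simple regret, where $\theta$ is the clique cover number and $\omega$ the clique number. Their analysis ignores all edges between different cliques of the cover, and they leave a tighter bound to future work.

The natural candidate is the independence number $\alpha(G)\le\theta(G)$, which can be far smaller. For Thompson sampling with a feedback graph on the arms, a clique cover bound [5] was soon improved to an independence number bound [6], [7]. The independence number also bounds the regret of cooperating adversarial bandits [8]. For cooperative kernel bandits with contexts, the upper bound of [9] uses clique covers. The closest lower bounds are those of Kolla, Jagannathan and Gopalan [10], who treat the present sharing model with independent arms. They show that sharing can be nearly useless on a star, but there $\alpha=\theta$. We know of no lower bound for this model that separates the two parameters.

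**Our contribution:** We separate them almost as widely as possible, using a linear kernel on a fixed domain common to all agents.

- Theorem 3.1 concerns the Bayesian metrics of [4]. After an initialization phase, both bounds of [4] are attained up to a factor $M^\varepsilon$ and logarithms, on graphs with $\alpha(G)=O(1)$ and minimum degree at least $(1-\varepsilon)M$. On these graphs essentially all of the $\sqrt M$ speedup is lost.
- Theorem 3.2 is a gap-dependent clique cover bound, valid on every graph, with an explicit constant.
- Theorem 3.3 shows that this constant is sharp even when $\alpha(G)=O(1)$ and there is no initial data. The agents specialize on their own, each to a direction that none of its neighbors measures.

Our graphs come from the random tensor product construction of Alon and Szegedy [11], applied to whole bases, and from a theorem of Frankl and Rödl [12]. The variance threshold in Lemma 3.2 is the one in the asymptotic theory of Lattimore and Szepesvári [13]. Its proof uses the optimism argument of Agrawal and Goyal [14]. Hamidi and Bayati [15] showed that a mismatched prior can mislead a single Thompson sampler. We use a mismatch to make agents act on their degrees.

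## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The agents are the $M$ vertices of $G$. We write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. The objective $f$ is defined on a finite set $\mathcal X\subset\mathbb R^d$ and has a unique maximizer $x^*$.

In round $t$, agent $i$ queries $x_{t,i}$ and observes $y_{t,i}=f(x_{t,i})+\nu_{t,i}$, with independent standard normal noise. Its data $D_{t,i}$ consist of its initial data and all evaluations made by $N[i]$ before round $t$. An *initialization phase* produces initial data by having the agents evaluate prescribed points, sharing the results with their neighbors as usual.

### B. Gaussian Process

We use the zero-mean GP with kernel $k(x,x')=\langle x,x'\rangle$. Thus $f(x)=\langle w,x\rangle$, with prior $w\sim\mathcal N(0,I)$. The model of agent $i$ is $\mathcal N(\mu_{t,i},V_{t,i}^{-1})$, where
$$V_{t,i}=I+\sum_{(x,y)\in D_{t,i}}xx^\top,\qquad \mu_{t,i}=V_{t,i}^{-1}\sum_{(x,y)\in D_{t,i}}yx .$$
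Write $\|x\|_V^2=x^\top Vx$ and $\sigma_{t,i}(x)=\|x\|_{V_{t,i}^{-1}}$. The function $\sigma_{t,i}$ is a norm and is nonincreasing in $t$. If $D_{t,i}$ contains $m$ evaluations of $x$, then $\sigma_{t,i}(x)\le m^{-1/2}$.

### C. Regret

Let $\Delta_x=f(x^*)-f(x)$. For $f$ drawn from the prior, the Bayesian average regret $R_{AB}(t)$ is the average of $\mathbb E[\Delta_{x_{\tau,i}}]$ over all agents $i$ and rounds $\tau\le t$. The Bayesian simple regret $R_{SB}(t)$ is the minimum of the same quantities. For $k\le1$, the bounds stated in [4] give
$$R_{AB}(t)=O\left(\sqrt{\frac{\theta(G)\Gamma_t}{Mt}}\right),\qquad R_{SB}(t)=O\left(\sqrt{\frac{\Gamma_t}{\omega(G)t}}\right),\tag{1}$$
apart from terms of order $1/t$. Here $\Gamma_t=\xi_M\beta_t\Psi_{Mt}$, where:

- $\beta_t=2\log(t^2M|\mathcal X|)$;
- $\Psi_{Mt}$ is the maximum information gain of $Mt$ evaluations;
- $\frac12\log\xi_M$ bounds the information gain of fewer than $M$ new evaluations, given the data already held.

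For a fixed $f$, we study the total regret $R(t)=\sum_{\tau\le t}\sum_i\Delta_{x_{\tau,i}}$, and we write $\Delta=\min_{x\ne x^*}\Delta_x$.

### D. Thompson Sampling

In the algorithm of [4], agent $i$ draws $\hat w_{t,i}=\mu_{t,i}+V_{t,i}^{-1/2}\zeta_{t,i}$, with a fresh $\zeta_{t,i}\sim\mathcal N(0,I)$. It then queries the maximizer of $\hat f_{t,i}=\langle\hat w_{t,i},\cdot\rangle$.

Let $S_{t,i}=\sum\nu x$, the sum being over $D_{t,i}$. Since $\mu_{t,i}-w=V_{t,i}^{-1}(S_{t,i}-w)$, we have
$$\|\mu_{t,i}-w\|_{V_{t,i}}\le\|w\|+\|S_{t,i}\|_{V_{t,i}^{-1}},\qquad \|\hat w_{t,i}-\mu_{t,i}\|_{V_{t,i}}=\|\zeta_{t,i}\|.\tag{2}$$
We analyze this update directly. Our proofs neither use (1) nor assume that an agent's model is the true conditional law of $f$.

## III. Construction: Orthogonality Networks

We assign a unit vector $v_i$ to each agent and join two agents when their vectors are orthogonal. The next lemma is proved in Appendix I.

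**Lemma 3.1.** *For every $\varepsilon\in(0,1)$ there are constants $a,\gamma>0$ such that the following holds for arbitrarily large $p$. There are $M=np$ pairwise nonparallel vectors $v_i\in\mathbb R^p$, forming $n$ orthonormal bases, whose orthogonality graph satisfies:*

*(i) $\omega(G)=p\le M^{\varepsilon/5}$ and $\theta(G)=n$;*

*(ii) $\alpha(G)\le a$;*

*(iii) every degree is at least $(1-\varepsilon)M$;*

*(iv) $\sum_{j\in N(i)}v_jv_j^\top\succeq\gamma n\,(I-v_iv_i^\top)$ for every $i$.*

Suppose every agent measures its own vector. By (iv), agent $i$ receives abundant data on $v_i^\perp$. On $v_i$ it receives nothing from its neighbors.

### A. Theoretical Results

We begin with the Bayesian metrics.

**Theorem 3.1.** *Let $G$ be a graph from Lemma 3.1 with $p$ sufficiently large, and let $t\ge M^2$. There are a finite domain on the unit sphere of $\mathbb R^{2p}$ and an initialization phase of $O(\sqrt{pt\log t})$ rounds such that $\Gamma_t=O(p^2\log^2t)$ and*
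$$\mathbb E[f(x^*)-f(x_{\tau,i})]\ge\frac{c}{p\sqrt{t\log t}}\qquad\text{for all } i \text{ and all }\tau\le t.$$
*The constants depend only on $\varepsilon$.*

*Proof.* We find, for each agent, a direction that its neighbors hardly explore. Its own samples then keep fluctuating in that direction, which costs regret.

Let $E_i=v_i\otimes\mathbb R^2$, with orthogonal projection $P_i$. The domain consists of the points $v_i\otimes e_1$ and $v_i\otimes e_2$, together with a $(1/t)$-net of the sphere of size at most $(3t)^{2p}$. Put $B=Cp\log t$ for a large constant $C$, and $m=\lceil\sqrt{Bt}\rceil$.

In the initialization phase, agent $i$ evaluates $v_i\otimes e_1$ and $v_i\otimes e_2$, each $m$ times. Then $V_{1,i}$ acts on $E_i$ as multiplication by $1+m$. By (iv),
$$V_{1,i}\succeq mP_i+\gamma nm(I-P_i)\succeq mI.\tag{3}$$
Each further evaluation has information gain at most $1/(2m)$, so we may take $\xi_M=e^{M/m}\le e$. Both $\beta_t$ and $\Psi_{Mt}\le p\log(1+Mt)$ are $O(p\log t)$. This proves the claim about $\Gamma_t$.

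**S1. A confidence event.** By [16, Theorem 1], for a given agent $j$, with probability at least $1-\delta$,
$$\|S_{\tau,j}\|^2_{V_{\tau,j}^{-1}}\le\log\det V_{\tau,j}+2\log(1/\delta)\quad\text{for all }\tau.$$
For $\tau\le t$ we have $\log\det V_{\tau,j}=O(p\log t)$. Take $\delta=1/(100M)$, and apply Gaussian tail bounds to $w$ and the $\zeta_{\tau,j}$. By (2), there is an event $\mathcal E$ of probability at least $0.9$ on which
$$p\le\|w\|^2\le4p,\qquad\|\hat w_{\tau,j}-w\|^2_{V_{\tau,j}}\le B\quad\text{for all } j \text{ and }\tau\le t.$$
On $\mathcal E$, (3) gives $\|\hat w_{\tau,j}-w\|^2\le B/m\le1$. Hence $\sqrt p/2\le\|\hat w_{\tau,j}\|\le3\sqrt p$. The query $x_{\tau,j}$ is the point of $\mathcal X$ nearest to $\hat w_{\tau,j}/\|\hat w_{\tau,j}\|$, so it lies within $1/t$ of that vector.

**S2. An unexplored direction.** Fix $i$, and let $u\in E_i$ be a unit vector orthogonal to $w$. On $\mathcal E$,
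$$|\langle u,x_{\tau,j}\rangle|\le\frac{|\langle u,\hat w_{\tau,j}-w\rangle|}{\|\hat w_{\tau,j}\|}+\frac1t\le2\sqrt{B/p}\;\sigma_{1,j}(u)+\frac1t.$$
We have $\sigma_{1,i}^2(u)\le1/m$. If $j\in N(i)$, then $u\perp E_j$, so (3) gives $\sigma_{1,j}^2(u)\le1/(\gamma nm)$. Summing over the data of agent $i$, for $\tau\le t$,
$$u^\top V_{\tau,i}u\le1+m+\frac{8Bt}{pm}\left(1+\frac M{\gamma n}\right)+\frac{2M}t=O(m).$$
The last step uses $M=np$ and $Bt\le m^2$. By Cauchy–Schwarz, $\sigma_{\tau,i}^2(u)\ge1/(u^\top V_{\tau,i}u)=\Omega(1/m)$ on $\mathcal E$.

**S3. The regret.** Given $w$ and the past, $\langle u,\hat w_{\tau,i}\rangle$ is Gaussian with standard deviation $\sigma_{\tau,i}(u)$. Whatever its mean, its absolute value exceeds $\sigma_{\tau,i}(u)/2$ with probability at least $0.6$. With probability at least $1/2$ this happens together with $\mathcal E$. In that case $\langle u,x_{\tau,i}\rangle^2=\Omega(1/(pm))$, because $1/t^2=o(1/(pm))$.

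Let $\bar w=w/\|w\|$. On the sphere, $f(x)=\|w\|(1-\frac12\|x-\bar w\|^2)$. Moreover $\|x^*-\bar w\|\le1/t$ and $u\perp\bar w$. So, with probability at least $1/2$,
$$f(x^*)-f(x_{\tau,i})\ge\frac{\|w\|}2\left(\langle u,x_{\tau,i}\rangle^2-t^{-2}\right)=\Omega\left(\frac1{m\sqrt p}\right).$$
Regret is nonnegative and $m=O(\sqrt{pt\log t})$, so the theorem follows. ∎

**Corollary 3.1.** *On these instances, both right-hand sides of (1) are attained up to a factor $O(M^\varepsilon\log^{3/2}t)$. For the algorithm with initial data, (1) fails if $\theta(G)$ is replaced by any function of $\alpha(G)$, or if $\omega(G)$ is replaced by the minimum degree. This remains so if $\Gamma_t$ is raised to any fixed power.*

*Proof.* Since $M/\theta(G)=\omega(G)=p$, both right-hand sides are $O(\sqrt{p/t}\,\log t)$. This is $O(p^{3/2}\log^{3/2}t)$ times the lower bound. By (ii) and (iii), either replacement would give the upper bound $(p\log t)^{O(1)}/\sqrt{Mt}$. For $t=M^2$ and small $\varepsilon$, this contradicts Theorem 3.1. ∎

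In Theorem 3.1, the initialization phase gives the agents their different roles. We next show that agents can take up such roles unaided and keep them forever. From now on $f$ is fixed and there is no initial data.

The following lemma, proved in Appendix II, says that an agent explores a point only when its uncertainty there is at a sharp threshold.

**Lemma 3.2.** *Let $\eta\in(0,1/4)$. Let $T$ be sufficiently large in terms of $\eta,M,d,|\mathcal X|,\|w\|$ and $\Delta$ only. With probability at least $1-\eta$, the following hold for all $t$, all $i$ and all $x\ne x^*$.*

*(a) If $t<T$ and $x_{t,i}=x$, then $\Delta_x\le T(\sigma_{t,i}(x)+\sigma_{t,i}(x^*))$.*

*(b) If $t\ge T$, then $\sigma_{t,i}(x^*)\le t^{-1/4}$ and $\sqrt{2\log t}\,\sigma_{t,i}(x)\le(1+\eta)\Delta_x$.*

*(c) If $t\ge T$ and $x_{t,i}=x$, then $\sqrt{2\log t}\,\sigma_{t,i}(x)\ge(1-\eta)\Delta_x$.*

The lemma first yields a gap-dependent counterpart of (1).

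**Theorem 3.2.** *For every graph $G$ and every linear instance, almost surely,*
$$\liminf_{t\to\infty}\frac{R(t)}{\log t}\le\frac{2d\,\theta(G)}\Delta\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{R(t)}{\log t\,\log\log t}\le\frac{2d\,\theta(G)}\Delta.$$

*Proof.* We apply the standard determinant argument [16] within each clique, on the event of Lemma 3.2. By (c), only $O(\log t)$ suboptimal queries are made before round $t$.

Fix a clique. Let $r_t$ be its regret in round $t$, and let $W_t=I+\sum xx^\top$, summed over its suboptimal queries before round $t$. Then $\log\det W_t\le d\log\log t+O(1)$. Also $W_t\preceq V_{t,i}$ for each member $i$. Summing over the clique's suboptimal queries in round $t\ge T$ and using (c),
$$\frac{\det W_{t+1}}{\det W_t}\ge1+\sum\|x\|^2_{W_t^{-1}}\ge1+\frac{(1-\eta)^2\Delta\,r_t}{2\log t}.$$
The last fraction tends to zero. Taking logarithms and summing over the rounds and over a minimum clique cover gives
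$$\sum_{\tau=2}^t\frac{R(\tau)-R(\tau-1)}{\log\tau}\le\frac{2d\,\theta(G)}{(1-3\eta)\Delta}\log\log t+O(1).$$
The left side is at least $(R(t)-R(1))/\log t$. If $R(\tau)\ge c\log\tau$ for all large $\tau$, summation by parts shows that it is also at least $(c-o(1))\log\log t$. Letting $\eta\to0$ proves both claims. ∎

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there is a constant $a'$ with the following property. There are arbitrarily large connected graphs with $\alpha(G)\le a'$ and $\theta(G)\ge M^{1-\varepsilon}$, each with a linear instance on which distributed Thompson sampling without initial data satisfies*
$$\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge(1-\varepsilon)\frac{2d\,\theta(G)}\Delta$$
*with probability at least $1-\varepsilon$.*

*Proof.* We first give the agents of Lemma 3.1 distinct degrees. We then add four coordinates, designed so that in round 3 each agent's degree determines its query. That query amounts to many evaluations of the agent's own vector. Finally, we show that this division of labor persists.

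**S1. The graph.** Take a graph from Lemma 3.1 with $M_0=np$ agents and $\gamma n\ge2$. Call these agents *explorers*, and number them $1,\dots,M_0$ by nondecreasing degree. Split them into groups $U_1,U_2$, each a union of at least two bases.

Add a clique of $4M_0$ *helpers*, split into halves $H_1,H_2$. Join explorer $i\in U_s$ to all of $H_s$ and to $i$ members of the other half. The resulting graph $G$ is connected and has
$$M=5M_0,\qquad\alpha(G)\le a+1,\qquad n\le\theta(G)\le n+1.$$
For large $p$, (i) gives $\theta(G)\ge M^{1-\varepsilon}$.

The sizes $|N[i]|$ of the explorers are strictly increasing in $i$ and lie in $(2M_0,4M_0]$. Every helper $j$ has $|N[j]|>4M_0$ and is adjacent to two complete bases.

**S2. The instance.** Work in $\mathbb R^4\oplus\mathbb R^p$, so that $d=p+4$. Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and put
$$w=e_1+L(e_3-e_4),\qquad g=e_3+e_4,\qquad\ell(D)=\frac{LD}{D+1}.$$
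Let $\ell_i=\ell(|N[i]|)$ for each explorer $i$, and let $\ell_0=\ell(4M_0+\frac12)$. The domain consists of the following $2M_0+6$ points.

| Point | Value of $f$ |
|---|---|
| $x^*=e_1$ | $1$ |
| $g,\ v_1,\dots,v_{M_0}$ | $0$ |
| $s_\pm=-A_3e_1\pm A_4e_2$ | $-A_3$ |
| $x^{\mathrm c}=(L/2)e_1-e_3$ | $-L/2$ |
| $z_0=A_2(g-\ell_0e_1)$ | $-A_2\ell_0$ |
| $z_i=A_1(2\ell_ig-\ell_i^2e_1)+\sqrt r\,v_i$, for $1\le i\le M_0$ | $-A_1\ell_i^2$ |

Thus $\Delta=1$. Define $\lambda\in(0,1)$ by $\lambda^2=\frac12(1+\max_{i\ne j}\langle v_i,v_j\rangle^2)$. Fix $\eta\le\varepsilon/10$ with $\lambda(1+\eta)^3<(1-\eta)^2$. Then choose
$$L,\quad T,\quad r,\quad A_1,\quad A_2,\quad A_3,\quad A_4$$
in this order, each sufficiently large in terms of the graph, $\eta$ and its predecessors. Here $T$ is as in Lemma 3.2. This order is possible because $d$, $|\mathcal X|$, $\|w\|$ and $\Delta$ do not depend on $r,A_1,\dots,A_4$.

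**S3. The first three rounds.** Below, $K\ge1$ is a large constant depending only on $M$ and $\eta$.

*Round 1.* As $A_4\to\infty$, with probability tending to one, each agent queries $s_+$ or $s_-$ according to the sign of its $\hat f(e_2)$. These signs are independent and fair. Hence, except with probability $\eta+M2^{1-2M_0}$, only $s_\pm$ are queried and every agent sees both.

Since $e_1=-(s_++s_-)/(2A_3)$, from now on $\sigma(e_1)\le1/A_3$ and $\sigma(s_\pm)\le1$. By (2), except with probability $\eta$, all samples in rounds 2 and 3 satisfy
$$\hat f(e_1)=1+O(1/A_3),\qquad\hat f(s_\pm)=-A_3+O(1),\qquad\|\hat w\|=O(1).\tag{4}$$
The constants depend only on $M,\eta,L$.

*Round 2.* Apart from the first two, the coordinates of each sample are still independent standard normals. Except with probability $\eta$, all the values $\hat f(g)$, $\hat f(e_3)$ and $\hat f(v_j)$ lie in $[-K,K]$.

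Since $\ell_j\ge L/2\gg K$, each of $z_0,\dots,z_{M_0}$ then has a negative sampled value. So do $s_\pm$. The sampled values of $x^*$, $g$ and the $v_j$ are at most $K+1$, while $\hat f(x^{\mathrm c})\ge L/2-K-1$. Every agent therefore queries $x^{\mathrm c}$.

*Round 3.* An agent with $|N[i]|=D$ now holds $D$ evaluations of $x^{\mathrm c}$. As $A_3\to\infty$, the model of $w_1$ that it had after round 1 converges to the point mass at $1$. In this limit its model of $w_3$ becomes
$$\mathcal N\left(\frac{DL-\sum\nu}{D+1},\ \frac1{D+1}\right),$$
where the sum is over those $D$ evaluations. Its model of $w_4$ is still an independent standard normal. So $\hat f(g)-\ell(D)$ converges in law to a centered Gaussian of variance at most $2$. Except with probability $\eta$, every agent has $|\hat f(g)-\ell(D)|\le K$.

Take $L$ so large that the numbers $\ell(1),\ell(\frac32),\ell(2),\dots,\ell(M)$ are more than $4K$ apart. By (4),
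$$\hat f(z_j)=A_1\left(\hat f(g)^2-(\hat f(g)-\ell_j)^2\right)+O(\sqrt r)\quad(j\ge1),$$
$$\hat f(z_0)=A_2(\hat f(g)-\ell_0)+O(1).$$
Every other sampled value is at most $O(1)$.

For explorer $i$, the value $\hat f(z_0)$ is negative, and $\ell_i$ is the $\ell_j$ nearest to $\hat f(g)$. So it queries $z_i$. For a helper, $\hat f(g)-\ell_0\ge3K$. Since $A_2\gg A_1$, it queries $z_0$.

For large $p$, these three rounds and the event of Lemma 3.2 occur together with probability at least $1-\varepsilon$. The rest of the argument is deterministic.

**S4. The variances.** Call the run *specialized before round $t$* if every query in rounds $4,\dots,t-1$ either lies in $\mathbb R^4$ or is a query of $v_i$ by explorer $i$. Assume this. Let $m_i$ be $r$ plus the number of queries of $v_i$ so far, and let $\underline m=\min_im_i$.

Obtain $V^0$ from $V=V_{t,i}$ by replacing each evaluated point $z_j$, $j\ge1$, by $\sqrt r\,v_j$. Let $\sigma^0_{t,i}$ be the corresponding standard deviation.

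The difference $\bar z_j=z_j-\sqrt r\,v_j$ lies in the span of $e_1$ and $g=z_0/A_2+\ell_0e_1$. It is therefore a combination of $s_+,s_-,z_0$ whose coefficients tend to zero as $A_2,A_3\to\infty$. Every agent has seen these three points. By the triangle inequality, for every vector $\phi$,
$$\bigl|\|\phi\|_V-\|\phi\|_{V^0}\bigr|\le\Bigl(\sum_j\langle\bar z_j,\phi\rangle^2\Bigr)^{1/2}\le\eta\|\phi\|_{V^0}.$$
Passing to the dual norms gives
$$\frac{\sigma^0_{t,i}}{1+\eta}\le\sigma_{t,i}\le\frac{\sigma^0_{t,i}}{1-\eta}.\tag{5}$$

The matrix $V^0$ is block diagonal. Its block on $\mathbb R^p$ is $I+\sum m_jv_jv_j^\top$, summed over the explorers in $N[i]$. For a helper, this block is at least $2\underline mI$. For an explorer, it has $v_i$ as an eigenvector with eigenvalue $1+m_i$, and by (iv) it is at least $\underline m(2I-v_iv_i^\top)$. The inverse of $2I-v_iv_i^\top$ is $\frac12(I+v_iv_i^\top)$. Therefore, for every explorer $j$ and every agent $i\ne j$,
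$$\sigma^0_{t,j}(v_j)=\frac1{\sqrt{1+m_j}},\qquad\sigma^0_{t,i}(v_j)\le\frac\lambda{\sqrt{\underline m}}.\tag{6}$$

**S5. Specialization persists.** We use induction on $t\ge4$. We must rule out, in round $t$, any query of $z_j$ with $j\ge1$, and any query of $v_j$ by an agent other than $j$.

Suppose first that $t<T$. By S3 and S4, every agent has
$$\sigma(x^*)\le1/A_3,\qquad\sigma(v_j)\le2/\sqrt r,\qquad\sigma(z_j)\le\sigma(\bar z_j)+\sqrt r\,\sigma(v_j)\le3.$$
The gap of $v_j$ is $1$, and the gap of $z_j$ exceeds $A_1$. Since $r$, $A_1$ and $A_3$ are large in terms of $T$, Lemma 3.2(a) rules out both kinds of query.

Now let $t\ge T$. Apply Lemma 3.2(b) to explorer $j$ and the point $v_j$. With (5) and (6), it gives
$$1+m_j\ge\frac{2\log t}{(1+\eta)^4}\qquad\text{for every explorer } j.\tag{7}$$
As $\underline m\ge r\ge1/\eta$, we obtain $\underline m\ge2\log t/(1+\eta)^5$. Hence, for $i\ne j$,
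$$\sqrt{2\log t}\,\sigma_{t,i}(v_j)\le\frac{\lambda(1+\eta)^3}{1-\eta}<1-\eta.$$
By Lemma 3.2(c), agent $i$ does not query $v_j$.

For any agent $i$, applying (b) to $g$, $x^*$ and $v_j$ gives
$$\sqrt{2\log t}\,\sigma_{t,i}(z_j)\le4A_1\ell_j+A_1\ell_j^2\,t^{-1/4}\sqrt{2\log t}+2\sqrt r<\tfrac12A_1\ell_j^2<\tfrac12\Delta_{z_j},$$
because $L$, $T$ and $A_1$ are large. So (c) also rules out $z_j$, which completes the induction.

It follows that (7) holds for all $t\ge T$. Each query of $v_j$ has regret $1$, so
$$\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge\frac{2np}{(1+\eta)^4}\ge(1-\varepsilon)\,2(p+4)(n+1)$$
for large $p$. This proves the theorem. ∎

Multiplying the domain and the noise by a common factor leaves the run unchanged. The example can therefore be normalized to satisfy $k\le1$. With noise variance $\sigma^2$, the constant in Theorems 3.2 and 3.3 becomes $2\sigma^2d\,\theta(G)/\Delta$.

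## IV. Discussion

By Fatou's lemma, Theorem 3.3 also bounds the expected regret from below, with $(1-\varepsilon)^2$ in place of $1-\varepsilon$. On the same instance, Theorem 3.2 gives $\liminf R(t)/\log t\le2d/\Delta$ for the complete graph. It gives $2d\,\theta(G)/\Delta$ when all edges between the cliques of a minimum cover are deleted. So in this example the edges that the analysis of [4] ignores are worth almost nothing.

The constant $a'$ is large when $\varepsilon$ is small, but a modest value already gives an unbounded separation. Peres [17] gives six disjoint orthonormal bases of $\mathbb R^4$ such that any choice of one vector from each contains an orthogonal pair. Use them in Appendix I with $n=\lfloor(6/5)^{q/2}\rfloor$. There are then $6^q$ maximal boxes, each of density $(5/6)^q$. Since $6(5/6)^{10}<1$, with high probability no box contains 20 of the words.

Assign two nonadjacent agents to each vector. The neighbors of $i$ then cover $v_i^\perp$ twice, which is all that S4 needs, with (6) applied when $v_i\ne v_j$. The regret bound of Theorem 3.3 thus holds on graphs with $\alpha(G)\le39$ and $\theta(G)\to\infty$.

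The two lower bounds have different scopes. Theorem 3.1 draws $f$ from the prior but prescribes an initialization phase. Theorem 3.3 needs no initial data, but it is asymptotic and its objective is atypical under the prior. Both concern the algorithm of [4], and neither restricts algorithms that relay data.

## V. Conclusion

We showed that for general kernels, the clique cover number in the regret of distributed Thompson sampling cannot be replaced by any function of the independence number. After an initialization phase, the Bayesian bounds of [4] are nearly attained on almost complete graphs. Without initial data, the gap-dependent constant $2d\,\theta(G)/\Delta$ is sharp on graphs of bounded independence number. It remains to find the smallest independence number that permits an unbounded separation, and to decide whether a fixed Matérn kernel can produce one.

## Appendix I. Construction of the Networks

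*Proof of Lemma 3.1.* We use the following theorem of Frankl and Rödl [12]. There is $c_0\in(0,1)$ such that, for every sufficiently large $h$ divisible by 4, any subset of $\{\pm1\}^h$ without an orthogonal pair has at most $(2-c_0)^h$ elements.

Let $h$ be a power of two. The sign vectors with first entry $+1$ form a group under entrywise multiplication. The rows of the Sylvester–Hadamard matrix form a subgroup. After scaling by $h^{-1/2}$, its $b=2^{h-1}/h$ cosets are orthonormal bases, and no two of their vectors are parallel.

A set of these vectors with no orthogonal pair meets at most $\varphi b$ of the bases, where $\varphi=(2-c_0)^h/b$. This fraction is at least $1/b$ and is exponentially small in $h$. Fix $h$ with $\varphi\le h^{-18/\varepsilon}$.

For large $q$, set $p=h^q$ and $n=\lfloor\varphi^{-q/3}\rfloor\ge p^{5/\varepsilon}$. Each word in $\{1,\dots,b\}^q$ specifies a tensor product basis of $\mathbb R^p$. Draw $n$ words independently and uniformly. We show that the resulting vectors have all the required properties with probability tending to one as $q\to\infty$.

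*Property (i).* Since $n^2b^{-q}\to0$, the words are distinct with high probability. Then no two vectors are parallel. Each basis is a clique, and every clique is an orthonormal set. So $\omega(G)=p$ and $\theta(G)=n$.

*Property (ii).* An independent set contains at most one vector from each basis. In each tensor position, its factors contain no orthogonal pair. Its words therefore lie in a box $J_1\times\dots\times J_q$ with every $|J_l|\le\varphi b$.

There are at most $2^{bq}$ such boxes. A given box contains at least $a$ of the words with probability at most $(n\varphi^q)^a\le\varphi^{2qa/3}$. Choose an integer $a$ with $2^b\varphi^{2a/3}<1$ and take a union bound.

*Properties (iii) and (iv).* For each of the $bh$ vectors $u\in\mathbb R^h$, let $Q_u=\frac1b\sum_{u'\not\perp u}u'u'^\top$, the sum being over the same family. Then
$$I-Q_u=\frac1b\sum_{u'\perp u}u'u'^\top\succeq\frac1b(I-uu^\top),$$
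and this matrix annihilates $u$. So $Q_u$ fixes $u$, and its eigenvalues on $u^\perp$ lie in $[0,1-1/b]$.

For $v=u_1\otimes\dots\otimes u_q$, put $Q_v=\bigotimes_lQ_{u_l}$. This matrix fixes $v$, and its eigenvalues on $v^\perp$ are at most $1-1/b$. Its trace is at most $(h-1/b)^q=o(p)$.

Two product vectors are nonorthogonal exactly when all their factors are. Hence
$$\hat Q_v=\frac1n\sum_{j:\,v_j\not\perp v}v_jv_j^\top$$
is an average of $n$ independent orthogonal projections with mean $Q_v$. By Hoeffding's inequality, each entry of $\hat Q_v-Q_v$ exceeds $p^{-2}$ in absolute value with probability at most $2e^{-n/(2p^4)}$. There are $p^2$ entries and $(bh)^q$ product vectors, and $n\ge p^5$. So with high probability, $\hat Q_v-Q_v$ has operator norm at most $1/p$ for every $v$.

Now $\sum_{j\in N(i)}v_jv_j^\top=n(I-\hat Q_{v_i})$. This matrix annihilates $v_i$ and is at least $n(1/b-1/p)$ on $v_i^\perp$. This gives (iv) with $\gamma=1/(2b)$. Its trace is the degree of $i$, which is therefore $(1-o(1))np$. This gives (iii). ∎

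## Appendix II. Additional Analysis

*Proof of Lemma 3.2.* All constants and $o(1)$ terms depend only on the parameters listed in the lemma. For a large constant $C$, each of the following three statements holds, for all agents, rounds and points, with probability at least $1-\eta/3$. We omit the agent index.

**E1.** $\|\mu_t-w\|_{V_t}\le b_t$, where $b_t=C\sqrt{\log\log(t+2)}$.

Let $m_x\le Mt$ be the number of evaluations of $x$ in the agent's data, and let $s_x$ be the sum of their noise terms. Cauchy–Schwarz gives $\|S_t\|^2_{V_t^{-1}}\le\sum_{x:\,m_x>0}s_x^2/m_x$. The noise terms that an agent sees at a given point, listed by round and then by sender, are independent standard normals. The law of the iterated logarithm for these $M|\mathcal X|$ sequences, together with (2), gives E1.

**E2.** $|\langle\hat w_t-\mu_t,x\rangle|\le(\sqrt{(2+\eta)\log t}+C)\,\sigma_t(x)$.

Each such inequality fails with probability at most $2e^{-C^2/2}t^{-1-\eta/2}$, which is summable in $t$.

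**E3.** Let $F_\tau$ be either the events $\{\hat f_\tau(x^*)\ge f(x^*)\}$ or the events $\{x_\tau\ne x^*\}$. Let $\pi_\tau$ be their conditional probabilities given the past of the whole network. Then $\sum_{\tau<t}\mathbf 1_{F_\tau}\ge\frac12\sum_{\tau<t}\pi_\tau-C$.

This is the maximal inequality for the nonnegative supermartingale $\exp\sum_{\tau<t}(\pi_\tau/2-\mathbf 1_{F_\tau})$.

Assume E1–E3. By E1 and E2,
$$|\hat f_t(x)-f(x)|\le\rho_t\sigma_t(x),\qquad\text{where }\rho_t=\sqrt{(2+\eta)\log t}+C+b_t.$$
A query of $x$ in round $t$ therefore implies
$$\Delta_x\le\rho_t(\sigma_t(x)+\sigma_t(x^*)).\tag{8}$$
This proves (a) once $T\ge\rho_T$.

Call round $\tau$ *optimistic* if $\hat f_\tau(x^*)\ge f(x^*)$. Let $\bar\Phi$ be the standard normal tail. By E1, round $\tau$ is optimistic with conditional probability at least $\bar\Phi(b_\tau)=\tau^{-o(1)}$. By E3, there are $t^{1-o(1)}$ optimistic rounds before round $t$.

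If $x\ne x^*$ is queried in one of these rounds, then $\Delta\le\rho_t\sigma_\tau(x)$. So at most $\rho_t^2/\Delta^2$ evaluations of $x$ have been seen by then. This accounts for only $O(\log t)$ optimistic rounds, and all the others query $x^*$. Hence $\sigma_t(x^*)\le t^{-1/4}$ for large $t$.

Substituting this into (8) proves (c), since $\rho_t/\sqrt{2\log t}\to\sqrt{1+\eta/2}$. By (c), the agent makes only $O(\log t)$ suboptimal queries before round $t$.

Finally, suppose that $\sqrt{2\log t}\,\sigma_t(x)>(1+\eta)\Delta_x$ for some large $t$. For every $\tau\in[t/2,t)$, the difference $\hat f_\tau(x)-\hat f_\tau(x^*)$ has conditional standard deviation
$$\sigma_\tau(x-x^*)\ge\sigma_t(x)-\sigma_\tau(x^*)\ge\frac{(1+\eta/2)\Delta_x}{\sqrt{2\log t}}.$$
By E1, its conditional mean is at least $-\Delta_x-b_t\,\sigma_\tau(x-x^*)$. It is therefore positive with conditional probability at least
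$$\bar\Phi\left(\frac{\sqrt{2\log t}}{1+\eta/2}+b_t\right)\ge t^{-1+\eta/2}.$$
When it is positive, $x^*$ is not queried. By E3, the agent makes at least $t^{\eta/2}/5-C$ suboptimal queries before round $t$. This contradicts the bound $O(\log t)$ and proves (b). ∎
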